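# Estimating restricted mean job tenures and hazard ratios on any fixed number of rough time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** An employee's chances of promotion and retirement change with the calendar, with seniority in rank and with total service. Cox's model leaves only one such time scale unspecified. We let the hazards be products of $q$ unknown bounded functions, one for each scale, for any fixed $q\ge2$. Two quantities are estimated: the average restricted mean job tenure the plaintiffs would have had under the comparison group's hazards, and the promotion hazard ratio between the groups. Employees are independent and identically distributed, the groups overlap, and the origins of the time scales have a bounded joint density. Neither this density nor the probability of group membership need be smooth. When the factors have logarithmic smoothness of order $\alpha\le1/4$, the minimax rate for both quantities is $n^{-2\alpha}$, whatever the value of $q$. At $\alpha=1/4$, a condition weaker than Hölder continuity of any order, we obtain normal confidence intervals of root-$n$ length under a nondegeneracy condition. The tenure results allow a bounded frailty, independent of the origins, shared by promotion and retirement. The density condition cannot be dropped. With three time scales and unrestricted origins, a construction from locally decodable codes shows that the tenure cannot be estimated uniformly at any polynomial rate, for any $\alpha$. The estimators, as defined, require exponential computation.

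## 1. Introduction

A court that finds discrimination in promotion must decide how long the plaintiffs would otherwise have held the higher rank. Pan and Gastwirth (2013) studied this question for the police lieutenants in *Alexander v. Milwaukee*. They fitted Cox (1972) models to promotion and retirement and integrated the comparison group's status probabilities over the compensation period. Three time scales occur in their analysis: calendar time, time as a lieutenant and time since hire. The first received an unspecified baseline, while the others entered through linear and quadratic terms. Their asymptotic theory needs these terms to be correct, and robustness to frailty was examined by simulation. Since the two groups differed in seniority, the form of the seniority effect matters for both liability and damages. It is natural to ask whether all the time scales can be left essentially as free as the first.

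Multiple time scales have been discussed at least since Farewell and Cox (1979). Efron (2002) combined two scales multiplicatively through parametric modeling, and Carollo et al. (2025) used penalized splines. Hiabu, Nielsen and Scheike (2021) avoided smoothing when two scales act additively. General theory for nonparametric terms in a Cox model asks for Hölder smoothness above $1/2$ and a smooth design [Huang (1999)]. For a covariate-adjusted mean in dimension $d$, root-$n$ estimation over Hölder classes requires the exponents of the outcome regression and the propensity to sum to at least $d/2$ [Robins et al. (2009)]. Balancing weights remove the need for a smooth propensity when the regression is sparse or lies in a Donsker class [Athey, Imbens and Wager (2018); Hirshberg and Wager (2021)]. Bradic et al. (2019) found the corresponding threshold for approximate sparsity.

Time scales turn out to need far less smoothness than ordinary covariates. An employee moves along all of them at once, so oscillations in the factors affect a career only when their frequencies nearly sum to zero. We show that, under overlap and a bounded density of the origins, one quarter of a logarithm of smoothness is the exact threshold for root-$n$ estimation. The threshold and the minimax rate below it do not depend on the number of scales. With three or more scales, the conclusion for tenures fails without the density condition. To our knowledge these results are new.

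Several tools are borrowed. Approximation by large Fourier coefficients is familiar from additive combinatorics [Tao and Vu (2006)], and we combine it with generic chaining [Talagrand (2014)]. Chaining estimated increments, rather than an empirical process, also appears in Bartl and Mendelson (2025). The weights use defensive forecasting [Vovk, Takemura and Shafer (2005)] with a multiplicative update related to that of Cesa-Bianchi, Mansour and Stoltz (2007). The link between failures of uniform sampling and locally decodable codes is due to Briët, Dvir and Gopi (2019).

Section 2 constructs the estimators and Section 3 states their properties. Section 4 relates the assumptions to the motivating case, and Section 5 discusses limitations.

## 2. Proposed estimators

There are $3n$ employees, divided into three blocks of size $n$. Let $G=1$ indicate the plaintiffs' group and $G=0$ the comparison group. The first time scale is calendar time $t$. For $j=2,\ldots,q$, the $j$th scale reads $t-V_j$, and $V=(V_2,\ldots,V_q)$ is the observed vector of origins.

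Choose the unit of time so that the period under study lies in $[0,1/2]$ and the readings of each scale lie in an interval shorter than one. We may then treat all functions of time as having period one, and take $V\in[0,1)^{q-1}$. Fix a bound $B\ge1$, and let $\mathcal H$ consist of the functions

$$
h(t,v)=\psi_1(t)\prod_{j=2}^q\psi_j(t-v_j), \tag{1}
$$

where the $\psi_j$ are measurable, $0\le\psi_j\le B$, and $\psi_1=0$ on $(1/2,1)$. Delayed entry and eligibility rules are represented by factors that vanish on part of their range.

Put $\lambda(\xi)=\log(e+|\xi|)$ and, in terms of Fourier coefficients,

$$
\|\psi\|_\alpha^2=\sum_{\xi\in\mathbb Z}|\widehat\psi(\xi)|^2\lambda(\xi)^{2\alpha}.
$$

The class $\mathcal H(\alpha,R)$ contains the functions (1) with $\|\psi_j\|_\alpha\le R$ for all $j$. These norms are finite for every function of bounded variation and every piecewise Hölder function, however small its exponent.

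Every employee starts in the status lieutenant. The possible transitions are from lieutenant to captain, from lieutenant to retired and from captain to retired. For a known function $\mathrm{Pay}$ with values in $[0,1]$, define

$$
T=\int_0^{1/2}\mathrm{Pay}(t,\text{status at }t)\,dt,\qquad
m(v)=E(T\mid G=0,V=v),\qquad
\mu=E\{m(V)\mid G=1\}.
$$

Indicator functions give the restricted times as captain and in retirement, and the time as lieutenant follows by subtraction. Thus $m(v)$ is the prediction for one plaintiff and $\mu$ is the class average.

Let $X$ be the time of leaving the initial status, truncated at $1/2$. Let $Y(t)=I(t\le X)$, and let $N(t)$ count promotion. When the promotion hazard is $e^{\beta G}h(t,V)$, the second target is $\beta$.

One procedure handles both problems. It involves a target $\theta$, a nuisance function $\eta$, a convex set of weights $\mathcal W$, an imbalance $Z(w;f)$ and a measure of size $\rho_f$. In the *tenure problem*, $\theta=\mu$, $\eta=m$, $\mathcal W=[0,B]$ and

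$$
Z(w;f)=\{G-(1-G)w\}f(V),\qquad \rho_f(v)=|f(v)|.
$$

In the *hazard ratio problem*, $\theta=e^{-\beta}$, $\eta=h$, and $\mathcal W$ consists of the $B$-Lipschitz functions from $[0,1/2]$ to $[0,1]$. Here

$$
Z(w;f)=\int_0^{1/2}\{G-w(t)\}Y(t)f(t,V)\,dt,\qquad
\rho_f(v)^2=\sum_{z\in\mathbb Z}\frac{\big|\int_0^1f(t,v)e^{-2\pi izt}dt\big|^2}{1+z^2},
$$

and $Z$ is applied only to bounded $f$ that vanish for $t\in(1/2,1)$.

Appendix A.2 supplies a constant $C_1$ and a rule $w[f,v]\in\mathcal W$ such that, for every law in the model,

$$
E\{Z(w;f)^2\mid V=v\}\le C_1\rho_f(v)^2\quad(w\in\mathcal W), \tag{2}
$$

$$
E\{Z(w[f,v];f)\mid V=v\}\le 1/n. \tag{3}
$$

It also supplies finite sets $\mathcal N_0\subset\mathcal N_1\subset\cdots$ of uniformly bounded candidates for $\eta$, with $\log|\mathcal N_\ell|\le C2^\ell$. None of these objects depends on $\alpha$, $R$ or the unknown law. Put $L=\lfloor\log_2n\rfloor$.

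*Pilot estimate.* The comparison members of the first block give $\widehat\eta$. For tenures, $\widehat m$ is the least squares fit over $\mathcal N_{\lfloor L/2\rfloor}$. For the hazard ratio, partition $[0,1/2]\times[0,1)^{q-1}$ into at most $\sqrt n$ boxes whose diameters tend to zero. In each box, $\widehat h$ is the number of promotions divided by the time at risk, capped at $B^q$, with $0/0=0$.

*Weights.* Let $\mathcal G_\ell$ be the set of differences of two members of $\mathcal N_\ell\cup\{\widehat\eta\}$. Each triple $(\ell,k,g)$ with $0\le\ell\le L$, $0\le k\le2\ell$ and $g\in\mathcal G_\ell$ defines a test $\phi=2^kn^{-1/2}g$. Its initial score is

$$
\omega_0(\phi)=\frac{2^{-\ell-1}}{(2\ell+1)|\mathcal G_\ell|}.
$$

Process the second block in order. For $i=1,\ldots,n$, set

$$
F_i=\sum_\phi\frac{\omega_{i-1}(\phi)\,\phi}{1+C_1\rho_\phi^2},\qquad
w_i(v)=w[F_i,v],\qquad
\omega_i(\phi)=\omega_{i-1}(\phi)\frac{1+Z_i(\phi)+Z_i(\phi)^2}{1+C_1\rho_\phi(V_i)^2},
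$$

where $Z_i(f)$ is $Z(w_i(V_i);f)$ evaluated on employee $i$. The resulting weight is $\widehat w(v)=n^{-1}\sum_iw_i(v)$.

*Final estimate.* For each employee in the third block, write $\widehat w$ for $\widehat w(V)$. In the tenure problem compute

$$
D=G,\qquad A=G\widehat m(V)+(1-G)\widehat w\{T-\widehat m(V)\}.
$$

In the hazard ratio problem compute

$$
D=G\int(1-\widehat w)\,dN,\qquad A=(1-G)\int\widehat w\,dN+Z(\widehat w;\widehat h).
$$

The first is an augmented weighting formula and the second is of Mantel–Haenszel type. In both cases,

$$
\widehat\theta=\frac{\sum A_i}{\sum D_i},\qquad
\widehat s=\frac{\{\sum(\widehat\theta D_i-A_i)^2\}^{1/2}}{\sum D_i}.
$$

We truncate $\widehat\theta$ to $[-1,1]$ in the first problem and to $[e^{-2B},e^{2B}]$ in the second, and set it to one if the denominator vanishes. Then $\widehat\mu=\widehat\theta$ and $\widehat\beta=-\log\widehat\theta$, respectively.

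## 3. Asymptotic properties

The results use the following conditions.

(a) The employees' records are independent and identically distributed.

(b) $V$ has a density bounded by $B$.

(c) $\Pr(G=1)\ge1/B$ and $\Pr(G=1\mid V)\le B\Pr(G=0\mid V)$.

(d) In the comparison group there is a latent variable $U$, independent of $V$. Given $(U,V)$, the status process is Markov. Its three transition hazards belong to $\mathcal H(\alpha,R)$ and may depend on $U$ in any measurable way.

(e) Given $(G,V)$, the cause-specific promotion hazard is $e^{\beta G}h(t,V)$, with $|\beta|\le B$ and $h\in\mathcal H(\alpha,R)$. The total hazard of leaving the initial status is at most $B$. Also, $\Pr\{G=1,N(1/2)=1\}\ge1/B$.

Condition (b) permits dependent origins but excludes exact relations among them. Condition (c) is the overlap assumption. Condition (d) allows a shared frailty and allows retirement to depend on rank. It places no restriction on the treatment of the plaintiffs. In condition (e) the retirement hazard is an arbitrary bounded function of $(t,G,V)$.

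Write $\mathcal P_\mu$ for the laws satisfying (a)–(d), and $\mathcal P_\beta$ for those satisfying (a)–(c) and (e). Below, $B_0$ is an absolute constant. All proofs are in the Appendix.

**Theorem 1.** *Let $q\ge2$, $0\le\alpha\le1/4$ and $B,R\ge B_0$. There is a constant $C$, depending only on $q$ and $B$, such that*

$$
\sup_{\mathcal P_\mu}E|\widehat\mu-\mu|\le C\min(1,R^2n^{-2\alpha}),\qquad
\sup_{\mathcal P_\beta}E|\widehat\beta-\beta|\le C\min(1,R^2n^{-2\alpha}).
$$

*Conversely, every estimator of $\beta$ has maximal risk over $\mathcal P_\beta$ at least $c\min(1,R^2n^{-2\alpha})$, for a constant $c>0$. The same holds for $\mu$ over $\mathcal P_\mu$ when $T$ is the time as captain.*

A function with values in $[0,B]$ and at most $M\ge2$ steps satisfies $|\widehat\psi(\xi)|\le BM/|\xi|$. Splitting its Fourier series at $|\xi|=M^3$ gives

$$
\|\psi\|_\alpha\le C_\alpha B(\log M)^\alpha. \tag{4}
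$$

Suppose, therefore, that every factor takes an arbitrary value in $[0,B]$ on each of $M$ days. Theorem 1 with $\alpha=1/4$ bounds both risks by $C\sqrt{\log M/n}$. No relation between successive days is needed.

**Theorem 2.** *Let $\alpha=1/4$, and fix a law in $\mathcal P_\beta$, or a law in $\mathcal P_\mu$ with $\operatorname{Var}\{m(V)\mid G=1\}>0$. The corresponding estimator satisfies*

$$
(\widehat\theta-\theta)/\widehat s\ \xrightarrow{d}\ N(0,1),\qquad \widehat s=O_p(n^{-1/2}).
$$

*Moreover, uniformly over $\mathcal P_\mu$, the individual predictions satisfy*

$$
E[\{\widehat m(V)-m(V)\}^2\mid G=1]=O(n^{-1/2}),
$$

*where $(G,V)$ belongs to an independent employee.*

**Theorem 3.** *Let $q\ge3$, $\alpha\ge0$ and $B,R\ge B_0$, and let $T$ be the time as captain. If condition (b) is removed from the definition of $\mathcal P_\mu$, then for all large $n$ every estimator of $\mu$ has maximal expected absolute error at least*

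$$
\exp\{-C_\alpha\sqrt{\log n\,\log\log n}\}=n^{-o(1)}.
$$

*This holds even without frailty or retirement.*

## 4. Application

In *Alexander v. Milwaukee*, take $V_2$ to be the date of becoming a lieutenant and $V_3$ the date of hire. Eligibility for retirement is a function of $t-V_3$. A log-linear effect of the years served before becoming a lieutenant also has the form (1), because $V_2-V_3=(t-V_3)-(t-V_2)$. Within each job assignment, the models of Pan and Gastwirth (2013) with bounded baselines are thus special cases of (1) with $q=3$.

Theorems 1 and 2 show that the polynomial specifications are unnecessary for root-$n$ inference on the class award and the hazard ratio. They also show that a bounded independent frailty need not be modeled or identified to estimate the award. Overlap remains a substantive requirement, and it deserves scrutiny for the most senior plaintiffs. We have not reanalyzed the case data, and the theorems do not assert that a sample of 146 lieutenants is large enough for the normal approximation.

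## 5. Discussion

Under the stated conditions, adding a multiplicative time scale changes the constants but not the rate. Theorem 3 shows that this depends on how the origins are spread. Three nonnegative factors of very small logarithmic norm can encode arbitrary differences among many specially placed cohorts.

There are several limitations. The sets $\mathcal N_\ell$ are very large, so the results establish what is statistically possible and do not provide a practical algorithm. We do not claim semiparametric efficiency. Theorem 3 concerns logarithmic smoothness and does not settle the case of Hölder factors with unrestricted origins. Finally, as in Pan and Gastwirth (2013), $\mu$ applies the comparison group's hazards to the plaintiffs. It does not cap the number of vacancies, and its legal interpretation presumes that the groups are comparable in unobserved merit.

## Appendix: Proofs of the theorems

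The constants $c,C>0$ depend only on $q$ and $B$ unless indicated otherwise. Put

$$
\|f\|^2=\int\rho_f(v)^2dv,\qquad \|f\|_P^2=E\rho_f(V)^2.
$$

Under (b), $\|f\|_P^2\le B\|f\|^2$. Distances refer to $\|\cdot\|$. We use repeatedly that $\lambda\ge1$ and that $\lambda$ is subadditive.

### A.1. Approximation of products

**Lemma 1.** *There are nested finite sets $\mathcal H_\ell\subset\mathcal H$, containing zero, with $\log|\mathcal H_\ell|\le C2^\ell$ and the following property. For $0\le\alpha\le1/4$, $R\ge1$, $h\in\mathcal H(\alpha,R)$ and every integer $L\ge0$,*

$$
\sum_{\ell=0}^L2^{\ell/2}\operatorname{dist}(h,\mathcal H_\ell)\le CR^22^{L(1/2-2\alpha)}.
$$

*Proof.* Call $S\subset\mathbb Z$ admissible at level $\ell$ if $\sum_{\xi\in S}\lambda(\xi)\le2^\ell$. The number of such sets is at most

$$
e^{2\cdot2^\ell}\prod_{\xi}\{1+e^{-2\lambda(\xi)}\}\le Ce^{2\cdot2^\ell}.
$$

Each satisfies $|S|\le C2^\ell/(\ell+1)$. Indeed, at most $3\cdot2^{\ell/2}$ integers have $|\xi|\le2^{\ell/2}$, and all others have $\lambda(\xi)\ge c(\ell+1)$.

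For each admissible $S$, take a $2^{-\ell}$-net of the ball of radius $B$ in $\mathbb C^S$, with log-cardinality at most $C|S|(\ell+1)\le C2^\ell$. Regard its points as trigonometric polynomials, and form all products (1) of $q$ such polynomials. Replace each product by a member of $\mathcal H$ whose distance from it is within $2^{-\ell}$ of the infimum. Adding zero and the earlier levels gives $\mathcal H_\ell$.

The Fourier expansion of $h$ is

$$
h(t,v)=\sum_{\xi\in\mathbb Z^q}\prod_j\widehat\psi_j(\xi_j)\,
\exp\Big\{2\pi i\Big(t\sum_j\xi_j-\sum_{j\ge2}\xi_jv_j\Big)\Big\}.
$$

These exponentials are orthogonal for $\|\cdot\|$, with squared norms $\{1+(\sum_j\xi_j)^2\}^{-1}$. Define

$$
\nu_j(\xi)=\sum_{(\xi_k)_{k\ne j}}\frac{\prod_{k\ne j}|\widehat\psi_k(\xi_k)|^2}{1+(\xi+\sum_{k\ne j}\xi_k)^2}.
$$

Truncate each $\psi_j$ to an admissible set $S_j$ and round its coefficients. Rounding costs at most $C2^{-\ell}$, because $\|\cdot\|$ is bounded by the $L^2$ norm, which factorizes for products (1). Hence

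$$
\operatorname{dist}(h,\mathcal H_\ell)\le C2^{-\ell}+2\sum_j\Big\{\sum_{\xi\notin S_j}|\widehat\psi_j(\xi)|^2\nu_j(\xi)\Big\}^{1/2}. \tag{5}
$$

With $z=\xi+\sum_{k\ne j}\xi_k$ we have $\lambda(\xi)^{2\alpha}\le\lambda(z)^{2\alpha}+\sum_{k\ne j}\lambda(\xi_k)^{2\alpha}$. Summing over $z$ and the $\xi_k$ gives

$$
\sum_\xi\lambda(\xi)^{2\alpha}\nu_j(\xi)\le CR^2. \tag{6}
$$

Fix $j$ and omit it from the notation. Put $\Gamma=R^22^{L(1/2-2\alpha)}$ and $\Xi=\{\xi:\lambda(\xi)\le2^L\}$. By (6) and the definition of the class,

$$
\sum_\Xi|\widehat\psi|^2\lambda^{1/2}\le\Gamma,\qquad
\sum_\Xi\nu\lambda^{1/2}\le C\Gamma,\qquad
\sum_{\Xi^c}|\widehat\psi|^2\nu\le CR^42^{-4\alpha L}. \tag{7}
$$

Order the finite set $\Xi$ by decreasing $x_\xi=|\widehat\psi(\xi)|^2\lambda(\xi)^{-1/2}$. Let $S^\ell$ be the longest initial segment admissible at level $\ell$. Let $t_\ell$ be the largest $x_\xi$ on $\Xi\setminus S^\ell$, or zero if this set is empty.

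Consider the decreasing step function on $[0,\infty)$ that takes the values $x_\xi$ on successive intervals of lengths $\lambda(\xi)$, closed on the left, and then vanishes. Its value at $2^\ell$ is $t_\ell$, and its integral is at most $\Gamma$. Therefore $\sum_{\ell\ge0}2^\ell t_\ell\le2\Gamma$.

Put $u_k=\sum_{S^{k+1}\setminus S^k}\nu\lambda^{1/2}$, so that $\sum_ku_k\le C\Gamma$. By (7),

$$
\Big\{\sum_{\xi\notin S^\ell}|\widehat\psi|^2\nu\Big\}^{1/2}\le\sum_{k\ge\ell}(t_ku_k)^{1/2}+CR^22^{-2\alpha L}.
$$

Multiply by $2^{\ell/2}$ and sum over $\ell\le L$. The result is at most

$$
C\sum_k(2^kt_k)^{1/2}u_k^{1/2}+C\Gamma\le C\Gamma
$$

by the Cauchy–Schwarz inequality. Together with (5), this proves the lemma. ∎

### A.2. The weight rule and the candidate sets

Suppose $f(t,v)$ vanishes for $t\in(1/2,1)$, and $\varphi$ is absolutely continuous on $[0,1/2]$ with square-integrable derivative. Extend $\varphi$ linearly over the other half of the period. Parseval's identity and the Cauchy–Schwarz inequality give

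$$
\Big|\int_0^{1/2}\varphi(t)f(t,v)\,dt\Big|\le C\{|\varphi(0)|+\|\varphi'\|_2\}\rho_f(v). \tag{8}
$$

*Verification of (2) and (3).* In the tenure problem (2) is immediate. By (c), the rule $w[f,v]=B\,I\{f(v)>0\}$ satisfies (3).

In the hazard ratio problem, fix $v$ and put $F(t)=\int_0^tf(u,v)\,du$. Taking $\varphi=1$ and then $\varphi(t)=\int_t^{1/2}F$ in (8) gives

$$
F(1/2)^2+\int_0^{1/2}F^2\le C\rho_f(v)^2.
$$

Integration by parts gives $Z(w;f)=\{G-w(X)\}F(X)+\int_0^XFw'$. Apart from an atom at $1/2$, the conditional density of $X$ is at most $B$. This proves (2).

Next put $y_g(t)=\Pr(G=g,X\ge t\mid V=v)$. Then

$$
E\{Z(w;f)\mid V=v\}=\int_0^{1/2}\{(1-w)y_1-wy_0\}f\,dt. \tag{9}
$$

The pair $(y_0,y_1)$ lies in the convex set $\mathcal Y$ of nonnegative absolutely continuous pairs with $y_0(0)+y_1(0)=1$ and $0\le-y_g'\le By_g$. For each such pair, $w=y_1/(y_0+y_1)$ belongs to $\mathcal W$ and makes (9) zero.

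The set $\mathcal W$ is convex and compact in the uniform norm, and (9) is continuous and affine in each argument. The minimax theorem [Sion (1958)] therefore gives one $w$ for which (9) is nonpositive throughout $\mathcal Y$. Define $w[f,v]$ as the first element of a fixed countable dense subset of $\mathcal W$ for which the supremum of (9) over $\mathcal Y$ is at most $1/n$. This rule is measurable and satisfies (3).

*Candidate sets.* In the hazard ratio problem take $\mathcal N_\ell=\mathcal H_\ell$.

For tenures, consider two triples of transition hazards in $\mathcal H$, with generators $Q,\widetilde Q$ and regression functions $m,\widetilde m$. Let $p(t)$ be the row vector of status probabilities under $Q$. Let $\widetilde u(t)$ be the column vector of expected remaining pay under $\widetilde Q$. Differentiating $p\widetilde u$ gives

$$
m(v)-\widetilde m(v)=\int_0^{1/2}p(Q-\widetilde Q)\widetilde u\,dt
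=\sum_{k\to l}\int_0^{1/2}p_k(\widetilde u_l-\widetilde u_k)(h_{kl}-\widetilde h_{kl})\,dt.
$$

The multipliers $p_k(\widetilde u_l-\widetilde u_k)$ are uniformly bounded and Lipschitz in $t$. Thus (8) yields

$$
\|m-\widetilde m\|\le C\sum_{k\to l}\|h_{kl}-\widetilde h_{kl}\|, \tag{10}
$$

where the norm on the left is the $L^2$ norm. Let $\mathcal M_\ell$ be the regression functions generated by triples from $\mathcal H_\ell$. By (10), the bound in Lemma 1 holds for these sets and for every regression function generated by hazards in $\mathcal H(\alpha,R)$.

To accommodate frailty in Theorem 2 we use the majorizing measure theorem [Talagrand (2014), Theorem 2.4.1]. For a subset $\mathcal A$ of a separable Hilbert space, let

$$
\gamma_2(\mathcal A)=\inf\sup_{f\in\mathcal A}\sum_{\ell\ge0}2^{\ell/2}\operatorname{dist}(f,\mathcal A_\ell),
$$

where $\mathcal A_\ell\subset\mathcal A$, $|\mathcal A_0|=1$ and $|\mathcal A_\ell|\le2^{2^\ell}$. The theorem states that $\gamma_2(\mathcal A)$ is within universal factors of the expected supremum of the isonormal Gaussian process on $\mathcal A$. Consequently, finiteness of $\gamma_2$ passes to the closed convex hull.

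The regression functions generated by $\mathcal H(1/4,R)$ have finite $\gamma_2$. This follows from Lemma 1 and (10), after shifting the level by a constant and moving the approximating points into the class. Their closed convex hull $\mathcal C(R)$ therefore has finite $\gamma_2$, witnessed by sets $\mathcal C_k(R)$. Define

$$
\mathcal N_\ell=\mathcal M_\ell\cup\bigcup_{R=1}^{\ell}\ \bigcup_{k=0}^{\ell}\mathcal C_k(R).
$$

These sets have the required size, and for every finite $R$,

$$
\sup_{m\in\mathcal C(R)}\sum_{\ell\ge0}2^{\ell/2}\operatorname{dist}(m,\mathcal N_\ell)<\infty. \tag{11}
$$

Under (d), $m$ is the average over $U$ of the conditional regression functions $m_U$. When $\alpha=1/4$, it belongs to $\mathcal C(R)$.

### A.3. The remaining imbalance

Let $E_1$ denote expectation given the first block, and $E_2$ expectation given the first two. For an independent employee, put $b(f)=E_2Z(\widehat w(V);f)$.

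**Lemma 2.** *Let $\eta$ be a possible nuisance function and $d_\ell=\operatorname{dist}(\eta,\mathcal N_\ell)$. For $0\le\ell_0\le L$ and $\eta^*\in\mathcal N_0\cup\{\widehat\eta\}$,*

$$
\sqrt n\,E_1|b(\eta-\eta^*)|\le C\Big\{2^{\ell_0/2}\|\eta-\eta^*\|_P+2^{-\ell_0/2}+\sum_{\ell=\ell_0}^L2^{\ell/2}d_\ell\Big\}.
$$

*Proof.* The scores are positive and initially sum to at most one. By (2) and (3), the conditional expected increase in their sum is at most $1/n$ at each step. Hence $E_1\sum_\phi\omega_n(\phi)\le2$.

The inequality $\log(1+z+z^2)\ge z-z^2$ holds for all real $z$. For $z\ge-1/2$ it follows from $\log(1+z)\ge z-z^2$, and otherwise from $1+z+z^2\ge3/4$. Thus every test satisfies

$$
\sum_iZ_i(\phi)\le\log\frac{\omega_n(\phi)}{\omega_0(\phi)}+\sum_i\{Z_i(\phi)^2+C_1\rho_\phi(V_i)^2\}.
$$

At level $\ell$, $\log\{1/\omega_0(\phi)\}\le C2^\ell$, and $-\phi$ is also a test. It follows that

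$$
E_1\Big|\sum_iZ_i(\phi)\Big|\le C(2^\ell+n\|\phi\|_P^2).
$$

Because $Z$ is affine in $w$, $nb(\phi)$ is the sum of the conditional means of the $Z_i(\phi)$ given their predecessors. The difference $\sum_iZ_i(\phi)-nb(\phi)$ is a sum of martingale differences with second moment at most $C_1n\|\phi\|_P^2$. The last display therefore also bounds $nE_1|b(\phi)|$, with a larger constant. For $g\in\mathcal G_\ell$ and $0\le k\le2\ell$, this reads

$$
\sqrt n\,E_1|b(g)|\le C(2^{\ell-k}+2^k\|g\|_P^2).
$$

Since $\|g\|_P\le C$, we can choose $2^k$ within a constant factor of $2^{\ell/2}/(\|g\|_P+2^{-\ell})$. Then

$$
\sqrt n\,E_1|b(g)|\le C2^{\ell/2}(\|g\|_P+2^{-\ell}). \tag{12}
$$

Let $\eta_\ell$ be a point of $\mathcal N_\ell$ nearest to $\eta$, and write

$$
\eta-\eta^*=(\eta_{\ell_0}-\eta^*)+\sum_{\ell=\ell_0+1}^L(\eta_\ell-\eta_{\ell-1})+(\eta-\eta_L).
$$

Apply (12) and (b) to all terms but the last. For the last, (2) gives $|b(\eta-\eta_L)|\le Cd_L\le Cn^{-1/2}2^{L/2}d_L$. ∎

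### A.4. The upper bounds and Theorem 2

*Upper bounds in Theorem 1.* Put $\varepsilon_n=R^2n^{-2\alpha}$. Lemmas 1 and 2 with $\ell_0=0$ give

$$
E|b(\eta-\widehat\eta)|\le C\varepsilon_n. \tag{13}
$$

For tenures, apply them and (10) to each $m_U$, and average over $U$ using the linearity of $b$. In the hazard ratio problem, the choice $\eta^*=0$ also gives $E|b(h)|\le C\varepsilon_n$.

Given the first two blocks, the pairs $(D_i,A_i)$ are bounded, independent and identically distributed. In both problems direct calculation gives

$$
E_2(\theta D-A)=b(\eta-\widehat\eta). \tag{14}
$$

For tenures, $E_2D\ge1/B$. For the hazard ratio, (c) and (e) imply $y_0\ge y_1e^{-B/2}/B$, and hence

$$
E_2\int\{(1-\widehat w)y_1+\widehat wy_0\}h\,dt\ge E\int\min(y_0,y_1)h\,dt\ge c.
$$

Adding $b(h)$, as expressed by (9), gives $2\theta E_2D\ge c+b(h)$.

By the Markov and Chebyshev inequalities, in both problems $n^{-1}\sum D_i$ exceeds a positive constant except on an event of probability at most $C\varepsilon_n$. By (13) and (14),

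$$
E\Big|n^{-1}\sum(\theta D_i-A_i)\Big|\le C\varepsilon_n+Cn^{-1/2}\le C\varepsilon_n.
$$

The truncation now gives $E|\widehat\theta-\theta|\le C\min(1,\varepsilon_n)$. It also gives $|\widehat\beta-\beta|\le C|\widehat\theta-\theta|$. ∎

*Proof of Theorem 2.* We first treat the pilots. For bounded responses and a finite set of bounded candidates, least squares has integrated squared risk at most twice the best approximation error, plus a constant times $(1+\log\text{cardinality})/\text{sample size}$ [Györfi et al. (2002), Theorem 7.1]. Apply this conditionally on the number of comparison members. By (11), $d_\ell^2\le C_R2^{-\ell}$. With $\ell=\lfloor L/2\rfloor$, conditions (b) and (c) give

$$
E\|\widehat m-m\|_P^2\le C_Rn^{-1/2}.
$$

Since $\Pr(G=1)\ge1/B$, this proves the assertion about individual predictions.

For $\widehat h$, let $\varrho$ be the comparison group's expected exposure measure. Its density $y_0$ with respect to $dt\,dP_V$ is bounded below. For a box $J$, let $\bar h_J$ be the $\varrho$-average of $h$. Let $\bar N_J$ and $\bar Y_J$ be the comparison group's promotions and exposure in $J$, divided by $n$. Their means are $\bar h_J\varrho(J)$ and $\varrho(J)$, and their variances are at most $C\varrho(J)/n$. Also,

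$$
\varrho(J)|\widehat h_J-\bar h_J|\le|\bar N_J-\bar h_J\bar Y_J|+B^q|\bar Y_J-\varrho(J)|.
$$

The expectations sum over the boxes to at most $Cn^{-1/4}$. The box averages converge to $h$ in $L^1(\varrho)$, since averaging is a contraction and continuous functions are dense. Boundedness and $\rho_f(v)^2\le\int f(t,v)^2dt$ then give $E\|\widehat h-h\|_P^2\to0$.

In both problems $\sum_\ell2^{\ell/2}d_\ell<\infty$, by Lemma 1 or (11). In Lemma 2, let first $n$ and then $\ell_0$ tend to infinity. This gives $\sqrt n\,E|b(\eta-\widehat\eta)|\to0$, so the conditional mean (14) is $o_p(n^{-1/2})$.

It remains to bound the conditional variance below. In the two problems, $\theta D-A-Z(\widehat w;\eta-\widehat\eta)$ equals, respectively,

$$
G\{\mu-m(V)\}-(1-G)\widehat w\{T-m(V)\}
$$

and

$$
\int(G-\widehat w)e^{-\beta G}\{dN-Ye^{\beta G}h\,dt\}.
$$

The first has variance at least $E[G\{m(V)-\mu\}^2]>0$. The second is a martingale integral with variance

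$$
E_2\int(G-\widehat w)^2e^{-2\beta G}dN\ge\theta^2E_2D^2\ge\theta^2(E_2D)^2.
$$

By (2), $E_2Z(\widehat w;\eta-\widehat\eta)^2\to0$ in probability. Hence the conditional variance of $\theta D-A$ exceeds a positive constant with probability tending to one.

The summands are bounded, so the Berry–Esseen theorem applies conditionally. Because $\widehat\theta$ is consistent, $n^{-1}\sum(\widehat\theta D_i-A_i)^2$ differs from the conditional variance by $o_p(1)$, and the truncation is inactive with probability tending to one. Slutsky's theorem completes the proof. ∎

### A.5. The lower bounds in Theorem 1

Let $M=\lceil e^{C_2n}\rceil$, with $C_2$ a large constant, and put

$$
\delta=\min\big[1,\ R/\{B_0\lambda(2M)^\alpha\}\big].
$$

For an integer $\xi\in(M,2M]$, define a law $P_\xi$ as follows. The origins are uniform, and

$$
\Pr(G=1\mid V)=\tfrac12+\tfrac14\cos(2\pi\xi V_2).
$$

In both groups, lieutenants have promotion hazard $h_+$ and retirement hazard $h_-$ on $[0,1/2]$, where

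$$
h_\pm(t,v)=\tfrac12\{1+\delta\cos(2\pi\xi t)\}\{1\pm\delta\cos(2\pi\xi(t-v_2))\}.
$$

Captains do not retire. Subadditivity gives

$$
\|fe^{2\pi i\xi\cdot}\|_\alpha\le\|f\|_\alpha+\lambda(\xi)^\alpha\|f\|_2.
$$

Every factor therefore has norm at most $R$ when $B_0$ is large enough. Thus $P_\xi$ belongs to both models, with $\beta=0$.

Define also a law $\bar P$ with uniform origins and with $G$ an independent fair coin. On $[0,1/2]$, lieutenants have the constant promotion and retirement hazards

$$
\tfrac12\{1\pm(2G-1)\delta^2/8\},
$$

and captains do not retire. This law belongs to both models, with $\beta\ge\delta^2/4$.

Under $P_\xi$, the probability of remaining a lieutenant until $t$ is $e^{-t}\{1+O(1/M)\}$. Replacing it by $e^{-t}$ changes the joint density of $3n$ records by $O(n/M)$ in $L^1$. After this replacement, the density of one record has the form

$$
\sum_{k\in\{-2,\ldots,2\}^2}p^{(k)}\exp\{2\pi i\xi(k_1t+k_2v_2)\}.
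$$

The coefficients are bounded functions of the record and do not depend on $\xi$. For a record without an event, only $k_1=0$ occurs. The average of $\cos x\cos y\cos(x-y)$ over two independent uniform angles is $1/4$, so $p^{(0)}$ is exactly the density of $\bar P$.

Multiply over the records and average over $\xi$. There are at most $25^{3n}$ terms other than the density of $\bar P^{3n}$. Each is bounded by

$$
C^n\Big|M^{-1}\sum_\xi e^{2\pi i\xi y}\Big|,
$$

where $y$ is a nontrivial integer combination of the continuous coordinates. Integrate first over a coordinate with a nonzero coefficient. By Parseval's identity, the integral of the absolute value is at most $M^{-1/2}$. Consequently,

$$
\Big\|M^{-1}\sum_\xi P_\xi^{3n}-\bar P^{3n}\Big\|_{TV}\le C^nM^{-1/2}+Cn/M\le1/4
$$

for sufficiently large $C_2$.

For the time as captain, put $c_0=\frac12\int_0^{1/2}(\frac12-t)e^{-t}dt$. Under $\bar P$, $\mu=c_0(1-\delta^2/8)$. Under $P_\xi$, the average of $h_+$ over the plaintiffs' origins is

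$$
\tfrac12\{1+\delta\cos(2\pi\xi t)\}\{1+\tfrac\delta4\cos(2\pi\xi t)\},
$$

so $\mu=c_0(1+\delta^2/8)+O(1/M)$. The remainder is negligible for large $C_2$, because $\delta^2\ge\lambda(2M)^{-1/2}$.

Both targets are thus separated by $c\delta^2$ between $\bar P$ and all the $P_\xi$. Any estimator defines a test between $\bar P^{3n}$ and the mixture, and the error probabilities of that test sum to at least $3/4$. The maximal risk is therefore at least $c\delta^2\ge c\min(1,R^2n^{-2\alpha})$. ∎

### A.6. Proof of Theorem 3

We use the following result of Efremenko (2012), which combines the set systems of Grolmusz (2000) with a three-term decoding polynomial. In the field $\mathbb F$ with 512 elements there are an element $\gamma$ of order 511 and coefficients $c_1,c_2,c_3$, together with integers $b_1=0,b_2,b_3$, with this property. For every large $r$ there are at least $\exp\{c(\log r)^2/\log\log r\}$ vectors $u_i\in\mathbb Z_{511}^r$ such that

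$$
\sum_{j=1}^3c_j\gamma^{b_j\langle u_i,u_k\rangle}=I(i=k). \tag{15}
$$

Take $K=2n^3$ such vectors, with $r\to\infty$ and $\log r\le C\sqrt{\log n\log\log n}$.

*Placing the cohorts.* Put $J=1022r^2$. Define $x(t)\in\mathbb Z_{511}^r$ and, for $y\in\{0,\ldots,510\}^r$, a number $\sigma(y)$ by

$$
x_s(t)=\lfloor511J^st\rfloor\bmod511,\qquad
\sigma(y)=\sum_{s=1}^r\frac{y_s}{511J^s}.
$$

Modulo 511, the number $511J^s\sigma(y)$ equals $y_s$ plus a remainder in $[0,511/J]$. Hence

$$
x(t+\sigma(y))=x(t)+y
$$

outside a set of $t$ of measure at most $511r/J=1/(2r)$. Give cohort $i$ the origins $v_{ij}=-\sigma(b_ju_i)$ for $j=2,3$, with $b_ju_i$ reduced modulo 511. Any further scales have origin zero and constant factor one.

*Encoding a division of the cohorts.* Let $a\in\{0,1\}^K$ have $K/2$ ones, and put $F_a(x)=\sum_ka_k\gamma^{\langle u_k,x\rangle}$. Let $M=511J^r$ and $\delta=(\log M)^{-\alpha-1}$. For $z\in\mathbb F$ and $\epsilon\in\{-1,1\}^3$, define

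$$
\psi_j(t)=\delta\big[1+\epsilon_j(-1)^{\operatorname{Tr}\{zc_jF_a(x(t))\}}\big],\qquad j=1,2,3,
$$

where $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$. Set $\psi_1$ to zero on $(1/2,1)$. These functions have at most $M$ steps. By (4), their product $h$ belongs to $\mathcal H(\alpha,R)$ for large $n$.

Use $h$ as the comparison group's promotion hazard, with no retirement. Since $h\le8\delta^3$,

$$
m(v)=\int_0^{1/2}(\tfrac12-t)h(t,v)\,dt+O(\delta^6),\qquad 0\le m\le\delta^3.
$$

By (15), $\sum_jc_jF_a(x+b_ju_i)=a_i\gamma^{\langle u_i,x\rangle}$. The average of $(-1)^{\operatorname{Tr}(zy)}$ over $z\in\mathbb F$ is $I(y=0)$. Averaging over $z$ and $\epsilon$ therefore gives, uniformly in $i$ and $a$,

$$
\operatorname{ave}_{z,\epsilon}\{\epsilon_1\epsilon_2\epsilon_3\,m(v_i)\}=\delta^3\{(1-a_i)/8+o(1)\}.
$$

For each $a$ we can thus choose $(z,\epsilon)$ so that the averages of $m(v_i)$ over $\{i:a_i=0\}$ and $\{i:a_i=1\}$ differ by at least $\delta^3/16$.

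Both averages lie in $[0,\delta^3]$. Some multiple of $\delta^3/64$ separates them with margin $\delta^3/64$. By the pigeonhole principle, a single threshold and a single ordering of the two averages work for a set $\mathcal A$ of at least $c2^K/K$ vectors $a$.

*Two priors.* Draw $a$ uniformly from $\mathcal A$, and let $\Pr(G=1)=1/2$. Comparison members have a uniformly distributed cohort. Under prior $\zeta\in\{0,1\}$, plaintiffs have a cohort uniform on $\{i:a_i=\zeta\}$ and never change status. Conditions (a), (c) and (d) hold. The two priors put $\mu$ on opposite sides of the threshold.

Condition on the group labels and reveal all cohort indices. The comparison records $\mathcal D$ have the same law under both priors. Given $a$, each record has Kullback–Leibler divergence at most $C$ from the fixed law with uniform cohort and unit promotion hazard. The mutual information between $a$ and $\mathcal D$ is therefore at most $Cn$. Each plaintiff's index adds at most $\log2$.

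Reveal the plaintiffs' indices one at a time. Given $\mathcal D$ and the earlier indices, let $p_i$ be the conditional probability that $a_i=\zeta$. The next index equals $i$ with probability $2p_i/K$. Its divergence from the uniform law is at most its chi-squared distance, and

$$
\frac1K\sum_i(2p_i-1)^2\le\frac2K\sum_i\{\log2-H(p_i)\}\le\frac2K\{K\log2-H(a\mid\text{revealed data})\}.
$$

Here $H$ denotes entropy, and we used Pinsker's inequality and subadditivity of entropy. The expectation of the right side is at most $C(n+\log K)/K$.

By the chain rule, under either prior the divergence of the data from the product of the law of $\mathcal D$ and uniform plaintiff indices is at most $Cn(n+\log K)/K$. This tends to zero, so the total variation distance between the two mixtures tends to zero. Every estimator consequently has maximal risk at least $c\delta^3$. Since $\log M\le Cr\log r$, this is the stated bound. ∎
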